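# Verifying balance on a latent covariate: A no-interaction criterion for inclusive proxies under completeness conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether observed data can reveal that a proxy for a latent confounder $X$ has removed the confounding. The proxy $S$ may be any function of the measurement items $W$ and the exposure $A$. The measurement model is unknown and may differ between exposure conditions. We assume that the items are independent of the observed covariates $Z$ given $(X,A)$, that $X$ has common support across $Z$, and that exposure follows a logit model additive in unknown functions of $X$ and $Z$. Suppose $X$ is continuous and unidimensional, a standard completeness condition holds, and some continuous variation in $Z$ shifts exposure without shifting $X$. We prove that a proxy associated with $Z$ given $A$ balances the entire distribution of $X$ *if and only if* its own logit propensity score model has no $S$-by-$Z$ interaction. Under a pairwise form of completeness, $X$ may be arbitrary and the "if" direction does not require a logit link. With completeness conditions on $Z$, we also show that weights of product form balance $(X,Z)$ once they balance $Z$ and the nonconstant conditional mean of one score given $Z$. Where such weights exist, and given unconfoundedness and weak surrogacy, the effect on the exposed is identified from a single item, even one affected by the exposure.

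## 1. Introduction

Propensity score (PS) analysis owes much of its credibility to the balance check. After matching or weighting, and before seeing outcomes, the analyst can inspect whether the exposure groups have the same covariate distribution (Rosenbaum & Rubin, 1983). With a latent covariate $X$, such as aptitude or depression, this check is unavailable. Balancing the error-prone items $W$ generally leaves $X$ imbalanced, and methods that balance $X$ generally leave the items imbalanced. The analyst has to trust a measurement model.

We show that in a nonparametric class of models, exact balance on $X$ is equivalent to a property of the observed distribution of items, covariates and exposure.

### 1.1 The inclusive proxy approach

McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016) characterized the functions of error-prone data that are valid for weighting and matching. Their conditions are conditional expectations given $X$, so applying them calls for the measurement model.

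Nguyen and Stuart (2020) proposed the *inclusive* factor score, the posterior mean of $X$ given the items, the observed covariates $Z$ and the exposure $A$. They proved that balancing it balances the mean of $X$. They estimated it from a parametric model with at least two items and conditionally normal $X$, and set aside items affected by exposure. Their simulations showed balance on higher moments as well, and they suggested searching for proxies $S$ with $A\perp X\mid S,Z$. This raises two questions. How could one recognize such a proxy without knowing the measurement model? And when does balance on a mean force balance on a distribution?

### 1.2 The identification approach

Nonparametric identification with a latent confounder usually uses two or three conditionally independent measurements (Hu & Schennach, 2008; Kuroki & Pearl, 2014; Miao, Geng & Tchetgen Tchetgen, 2018; Deaner, 2023; Cui et al., 2024). Jung (2026) checks balance against a held-out block of measurements that is conditionally independent of exposure. With a single measurement, Vollmer, Pfister and Weichwald (2026) take the error mechanism as known. Miles, Schwartz and Tchetgen Tchetgen (2018) assume classical, nondifferential error and an exposure model linear in $X$.

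Using the form of a regression in place of a second measurement also has precedents. Küchenhoff (1995) did so for logistic regression under normality. Lewbel (2007) and Ben-Moshe, D'Haultfœuille and Lewbel (2017) used additivity in mean regressions. Greenland (1980) observed that misclassifying a covariate *can* create spurious interaction. We give conditions under which any residual imbalance *must* create one. To our knowledge, no earlier criterion of this kind allows a continuous latent variable and a single measurement with an unknown, exposure-dependent mechanism.

Section 2 states the assumptions. Section 3 gives the criterion for proxies, and Section 4 the passage from one mean to the whole distribution. Section 5 treats identification and estimation. Section 6 returns to the inclusive factor score, Section 7 presents counterexamples, and Section 8 gives a numerical illustration. Section 9 discusses limitations. Proofs are in the Appendix.

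## 2. Setting, Notation and Assumptions

The exposure $A$ is binary, the potential outcomes are $Y^{(0)}$ and $Y^{(1)}$, and $Y=Y^{(A)}$. We observe $(W,Z,A,Y)$. All variables take values in standard Borel spaces, and equalities hold almost surely. The average causal effect on the exposed (ACEE) is $\mathrm E[Y^{(1)}-Y^{(0)}\mid A=1]$.

We use three basic assumptions.

- **(A1) Unconfoundedness and weak surrogacy.** $Y^{(a)}\perp(A,W)\mid X,Z$ for $a=0,1$.
- **(A2) No direct association of items with covariates.** $W\perp Z\mid X,A$.
- **(A3) Overlap.** $0<\mathrm P(A=1\mid X,Z)<1$, and the law of $(X,Z)$ has the same null sets as the product of its marginals.

Assumption (A1) is needed only for statements about causal effects. It lets every component of $Z$ affect the outcome. If some covariates affect the items directly, the results can be applied within levels of those covariates.

The measurement model consists of the two unknown operators
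$$K_af(x)=\mathrm E[f(W)\mid X=x,A=a],\qquad a=0,1 .$$
There may be one item or many dependent items. We assume no relation between $K_0$ and $K_1$, so the two groups may even have taken different tests.

The leading exposure model is the additive logit,
$$\operatorname{logit}\mathrm P(A=1\mid X,Z)=g(X)+h(Z),\tag{L}$$
with $g$ and $h$ unknown real functions.

We call $Z$ *complete* for $X$ if $\mathrm E[|\phi(X)|\mid Z]<\infty$ and $\mathrm E[\phi(X)\mid Z]=0$ imply $\phi(X)=0$. It is *boundedly complete* if this holds for bounded $\phi$. We also need $Z$ to vary in one of two ways.

### 2.1 A unidimensional latent variable

**Condition U.** Model (L) holds and $g$ is one-to-one. The variable $g(X)$ has a density that is positive on an interval and zero elsewhere. For some function $M$ of $Z$, we have $X\perp Z\mid M$, and the law of $h(Z)$ given $M$ has no atoms.

The last requirement says that units with the same distribution of $X$ can differ in their tendency to be exposed. The analyst need not know $M$ or $h$, and no instrument is assumed.

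Consider the logit model of Nguyen and Stuart (2020), with $X\mid Z\sim\mathrm N(\alpha'Z,1)$ and linear predictor $\beta_0+\beta_xX+\beta_z'Z$. If $\beta_x\ne0$ and $(\alpha'Z,\beta_z'Z)$ has a joint density, Condition U holds and $Z$ is complete. This requires at least two covariates.

Normality is inessential. Suppose $X=M+\varepsilon$, where $M$ has support $\mathbb R$ and $\varepsilon\perp Z$ has a positive density and a nowhere vanishing characteristic function. Then $Z$ is boundedly complete by Wiener's Tauberian theorem.

### 2.2 A general latent variable and a general link

Write $\nu_z(dx)=\mathrm P(X\in dx,A=0\mid Z=z)$.

**Condition P.** For some function $R$ of $Z$,
$$\operatorname{logit}\mathrm P(A=1\mid X,Z)=g(X,R)+h(Z).$$
Moreover, conditionally on almost every value of $R$, the following holds. If a symmetric function $\psi(x,y)$ is integrable with integral zero under $\nu_Z\otimes\nu_Z$, almost surely, then $\psi=0$ almost everywhere.

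This is symmetric completeness for samples of size two (see Mandelbaum & Rüschendorf, 1987). The analyst need not know $R$. Here are two examples.

- Let $\mathrm P(A=1\mid X,Z)$ be any function of $(X,R)$ with values in $(0,1)$, which allows any link. Let $X\mid Z$ be multivariate normal, with a mean and a nonsingular covariance matrix that have a joint density given $R$. Then Condition P holds (see the Appendix).
- Let (L) hold, with $R$ constant and $X$ categorical. Condition P says that the class probability vectors of the unexposed do not all lie on one quadric. For binary $X$, three strata with different prevalences suffice.

## 3. An Observable Criterion for Exact Proxies

An *inclusive proxy* is a variable $S=s_A(W)$, where the scoring rules $s_0$ and $s_1$ may differ. Its PS is $e(S,Z)=\mathrm P(A=1\mid S,Z)$. We call $S$

- *exact* if $0<e(S,Z)<1$ and $A\perp X\mid S,Z$;
- *additive* if $\operatorname{logit}e(S,Z)=g^*(S)+h^*(Z)$ for some real functions $g^*$ and $h^*$;
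- *relevant* if it is not independent of $Z$ given $A$.

Exactness concerns the latent variable. The other two properties concern observed variables only.

**Theorem 1.** *Assume (A2) and (A3), and let $S$ be an inclusive proxy.*

1. *If $S$ is relevant and additive, then it is exact, provided one of the following holds:*
   - *(a) Condition U holds and $Z$ is boundedly complete for $X$;*
   - *(b) Condition U holds, $X$ is not independent of $Z$, and $\mathrm E[\phi(X)\mid S,A=1]=0$ implies $\phi(X)=0$ for every $\phi$ integrable among the exposed;*
   - *(c) Condition P holds.*
2. *If (L) holds and $S$ is exact, then $S$ is additive.*
3. *Suppose that, among the unexposed, the law of $(S,X)$ has the same null sets as the product of its marginals. If $S$ is exact, then (L) holds.*

*In particular, under (a) or (b), a relevant proxy is exact if and only if it is additive.*

Conditions (a) and (b) place the completeness requirement on different variables. Under (a), the covariates carry it and the proxy is unrestricted. Under (b), the proxy carries it and any dependence of $X$ on $Z$ is enough. For instance, the requirement on $S$ in (b) is met if, among the exposed, $S$ is $X$ plus independent noise with a nowhere vanishing characteristic function.

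Part 3 explains the role of (L). When no value of the proxy rules out a value of $X$, exactness is possible only under additive logit assignment. For such a proxy, under (c), the logit form follows from relevance and additivity and need not be assumed.

**Corollary 1.** *Assume (A1)–(A3) and one of (a)–(c). If $S$ is relevant and additive, then $Y^{(a)}\perp A\mid S,Z$, and*
$$\mathrm E\Big[\frac{A}{e(S,Z)}\,\Big|\,X,Z\Big]=\mathrm E\Big[\frac{1-A}{1-e(S,Z)}\,\Big|\,X,Z\Big]=1 .$$

Ordinary PS matching or weighting on $(S,Z)$ is then free of measurement error bias, whatever the outcome model.

## 4. From Balance on One Mean to Balance on the Distribution

An exact proxy need not exist. Weighting is more flexible, and for weights it is enough to examine a single conditional mean.

*Product weights* have the form
$$Q=\tau_A(Z)\,q_A(W),\qquad \tau_0,\tau_1>0 ,$$
where $q_a$ may take either sign. Odds weights from a main-effects logistic model are an example. For a real score $S=s_A(W)$, put $r_a=q_as_a$, so that $QS=\tau_A(Z)r_A(W)$. The score enters only through $r_a$, and we allow any $r_a$, even where $q_a$ vanishes. We require $\mathrm E[|q_A(W)|+|r_A(W)|\mid Z]<\infty$.

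The weights and score *pass the balance check* if
$$\mathrm E[AQ\mid Z]=\mathrm E[(1-A)Q\mid Z]>0,\tag{1}$$
$$\mathrm E[AQS\mid Z]=\mathrm E[(1-A)QS\mid Z],\tag{2}$$
and the common weighted mean $\mu(Z)=\mathrm E[AQS\mid Z]/\mathrm E[AQ\mid Z]$ is not constant.

**Theorem 2.** *Assume (A2) and (A3). Assume either Condition P, or Condition U with $Z$ complete for $X$. (Bounded completeness suffices when the $q_a$ and $r_a$ are bounded.) If product weights pass the balance check with some score, then*
$$\mathrm E[AQ\mid X,Z]=\mathrm E[(1-A)Q\mid X,Z]$$
*and*
$$\mathrm E[AQS\mid X,Z]=\mathrm E[(1-A)QS\mid X,Z].$$

The first conclusion says that the weighted groups have the same joint distribution of $(X,Z)$. The second says that the two scoring rules have the same weighted mean at every value of $X$. The groups are thus placed on one scale without a common item.

The difficulty comes from the unknown function $h$. If $h$ were known in (L), reweighting by $e^{h}$ would turn $Z$ into a negative control for the exposure, and the argument of Cui et al. (2024) would apply. With $h$ unknown, equation (1) alone says nothing, since $\tau_0$ can be chosen to satisfy it for any positive $q_a$. Eliminating $\tau_0$ between (1) and (2) leaves an equation that is *quadratic* in the distribution of $X$, whereas ordinary completeness concerns linear equations.

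Under Condition U, we continue this quadratic equation to complex values of $h$. Its jump across the singularities of the logistic function, divided by the density of $X$, is linear in that density. Completeness then applies.

## 5. Identification and Estimation from a Single Item

### 5.1 Identification

**Corollary 2.** *Assume (A1) and the conditions of Theorem 2, with integrable potential outcomes.*

1. *If product weights with $Q=1$ for the exposed pass the balance check, and $QY$ is integrable, then*
$$\mathrm{ACEE}=\mathrm E[AY-(1-A)QY]\,/\,\mathrm P(A=1).$$
2. *Under (L), weights that pass the check with $Q=1$ for the exposed exist whenever there are functions $s_1,q_0,r_0$, meeting the integrability requirement of Section 4, with $K_1s_1$ nonconstant and*
$$K_0q_0=e^{g},\qquad K_0r_0=e^{g}K_1s_1 .$$

Reversing the groups gives the effect on the unexposed. When both sets of weights exist, the overall average effect is identified too.

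The equations in part 2 are of the same kind as the bridge function assumptions of Cui et al. (2024). The analyst never solves them, because any weights that pass the observable check will do. They hold in the following two settings.

**An unknown transformation with unknown error.** Let $g(X)=\beta X$ and $W=\varphi_A(X+U)$. Here each $\varphi_a$ is one-to-one, $U\perp(X,Z)\mid A$, and the law of $U$ may differ between groups. Write $\mathrm E_a$ for expectation given $A=a$, and suppose that $\mathrm E|X|$, $\mathrm E_1|U|$ and $\mathrm E_0[(1+|U|)e^{\beta U}]$ are finite. With $W^*=\varphi_A^{-1}(W)$, take
$$q_0=\frac{e^{\beta W^*}}{\mathrm E_0e^{\beta U}},\qquad s_1=W^*-\mathrm E_1U,\qquad s_0=W^*-\frac{\mathrm E_0[Ue^{\beta U}]}{\mathrm E_0e^{\beta U}} .$$
Then $K_0q_0=e^{\beta x}$, $K_1s_1=x$ and $K_0(q_0s_0)=xe^{\beta x}$.

**Nonclassical error.** Let $g$ be any bounded function, and suppose every bounded function of $X$ equals $K_0f$ for some bounded $f$. This holds for finitely many classes with linearly independent item distributions. It also holds if $\mathrm P(W=X\mid X,A=0)\ge\frac12+\epsilon$ for some $\epsilon>0$, since then $\|K_0-I\|<1$. Among the exposed, any item that depends on $X$ suffices, including a binary one.

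### 5.2 Estimation

Finding the weights is a linear problem. Fix a bounded $s_1$ for which $\mu(Z)=\mathrm E[s_1(W)\mid Z,A=1]$ is nonconstant. Eliminating $\tau_0$ from the check gives
$$\mathrm E[\,r(W)-\mu(Z)q(W)\mid Z,A=0\,]=0.\tag{3}$$
The counterfactual mean implied by $q$ is
$$\theta(q)=\mathrm E\left[\frac{\mathrm E[q(W)Y\mid Z,A=0]}{\mathrm E[q(W)\mid Z,A=0]}\,\middle|\,A=1\right].$$

**Proposition.** *Assume (A1)–(A3) and bounded potential outcomes. Assume either Condition P, or Condition U with $Z$ complete for $X$.*

1. *Let $q_n\ge0$, $\mathrm E_0q_n=1$ and $\sup_n\mathrm E_0[q_n^2+r_n^2]<\infty$. If $\mathrm E_0[(r_n-\mu q_n)\phi(Z)]\to0$ for every bounded $\phi$, then $\theta(q_n)\to\mathrm E[Y^{(0)}\mid A=1]$.*
2. *Suppose Condition P holds with $R$ constant, $Z$ takes finitely many values, $X$ and $W$ each take $k$ values, and $K_0$ is invertible. Write (3) as a linear system in $(q,r)$ with matrix $B$. From an i.i.d. sample, estimate $(q,r)$ by the eigenvector of $\hat B'\hat B$ with smallest eigenvalue. The resulting plug-in estimator of the ACEE is root-$n$ consistent and asymptotically normal.*

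Part 1 shows that the conclusion is stable. Within the stated bounds, the bias vanishes as the observed imbalance vanishes.

## 6. Connection to Known Results about Factor Scores

Consider normal items $W\mid X,Z,A\sim\mathrm N(\lambda_0+\lambda X,\Sigma)$ and model (L) with $g(X)=\beta X$. The proxy
$$T=\lambda'\Sigma^{-1}W+\beta A$$
is exact, by the sufficiency argument of Stefanski and Carroll (1987). For fixed $Z$, the posterior of $X$ is an exponential family with natural parameter $T$, so the inclusive factor score is a strictly increasing function of $T$. The two are therefore equivalent once $Z$ is conditioned on. Our criterion should be applied to $T$, because additivity is not preserved by recodings that depend on $Z$.

Theorem 1 also bears on conventional proxies. Suppose $W\perp(A,Z)\mid X$ and $s_0=s_1$, as with a sum score. If $S$ is relevant and additive under (a) or (b), exactness gives $g(X)+h(Z)=g^*(S)+h^*(Z)$. By overlap, $X$ is then a function of $S$. So under these conditions, a main-effects logistic PS model in an error-prone conventional proxy is always misspecified, however flexible its main effects are.

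Nguyen and Stuart (2020) also asked about functions that lie between balancing a mean and balancing a distribution. Apply Theorem 2 with $(W,X)$ in place of $W$ and with a real-valued $X$ as the score. Under that theorem's conditions, product weights that balance $Z$ and a nonconstant conditional mean of $X$ given $Z$ already balance all of $X$. Within this class there are no intermediate functions.

## 7. The Criterion When Its Assumptions Fail

In the first three examples, (A2), (A3) and (L) hold, and $S$ is relevant and additive but not exact. The variables $\varepsilon_j$ are independent standard normal errors.

**No separate variation in $h$.** Let $Z\sim\mathrm N(0,1)$, and let $A$ be independent of $Z$ with $\mathrm P(A=1)=1/3$. Put $X=Z+A+\varepsilon_1$ and $S=W=X+\varepsilon_2$. Up to constants, the logits given $(X,Z)$ and $(S,Z)$ are $X-Z$ and $(S-Z)/2$. The completeness requirements in both (a) and (b) hold, but the law of $X$ given $Z$ determines $h(Z)$. Thus ordinary completeness alone is insufficient.

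**No association between $X$ and $Z$.** For $0<\kappa<1$, Wang and Louis (2003) constructed a variable $V$ with $\mathrm E[\operatorname{expit}(\eta+V)]=\operatorname{expit}(\kappa\eta)$ for all $\eta$. Take $S=W=\varepsilon_1$, $Z=\varepsilon_2$ and $X=S+V$, with $V$ independent of both. Assign exposure with logit $X+Z$. Condition U holds, and $\operatorname{logit}e(S,Z)=\kappa(S+Z)$.

**A second latent dimension.** Let $Z$ be trivariate standard normal and $X_j=Z_j+\varepsilon_j$ for $j=1,2$. Assign exposure with logit $X_1+Z_3$, and let $S=(X_1,\,X_2+\varepsilon_3+A)$. Then
$$\operatorname{logit}e(S,Z)=S_1+Z_3+(S_2-Z_2)/2-1/4 .$$
The only part of (a) that fails is that $g$ be one-to-one.

**Additivity on the probit scale.** With a linear-normal model for $X$, linear probit assignment and $S=X+\varepsilon_1$, the PS given $(S,Z)$ is again a main-effects probit. The probit analogue of Theorem 1(1a) is therefore false.

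## 8. A Numerical Example

Let $X$ and $W$ be binary, with three strata of $Z$ and an exposure odds ratio of 3 for $X$. Among the unexposed, $\mathrm P(W=1\mid X)$ is 0.2 for $X=0$ and 0.8 for $X=1$. Exposure raises these values to 0.5 and 0.9. The table gives population proportions.

| Proportion | Group | $Z=1$ | $Z=2$ | $Z=3$ |
|---|---|---|---|---|
| $W=1$ (observed) | Exposed | .600 | .700 | .800 |
| | Unexposed | .260 | .350 | .500 |
| | Unexposed, weight ratio 11 | .794 | .856 | .917 |
| $X=1$ (latent) | Exposed | .250 | .500 | .750 |
| | Unexposed | .100 | .250 | .500 |
| | Unexposed, weighted to balance $W$ | .195 | .423 | .680 |
| | Unexposed, weight ratio 11 | .250 | .500 | .750 |

Take $s_1(W)=W$. Any score for the unexposed is affine in $W$. The check therefore asks for a ratio $q_0(1)/q_0(0)$ that makes the weighted item means equally spaced, as they are among the exposed. The only positive solution is 11, which gives $143/180$, $154/180$ and $165/180$. This ratio is computed from the first two rows alone, and it balances $X$ in every stratum.

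## 9. Discussion

Logit models generally lose their form when a predictor is averaged out. Under the conditions of Theorem 1, that loss is informative: a relevant inclusive proxy keeps the additive form exactly when it balances $X$. Under the conditions of Theorem 2, one conditional mean does the same job for weights. Neither criterion uses the outcome or a specified measurement model.

Assumption (A2) and Condition U or P still concern the latent variable, and they must be defended on substantive grounds. The theorems also do not promise that a proxy or weight passing the check exists. With a continuous trait and a few ordinal items, there may be none.

Finally, the criteria are statements about populations. A nonsignificant interaction in a sample does not by itself bound the bias. The probit example suggests that the signal can be weak when the data are close to linear and normal. For continuous $X$ we have proved stability but no rate. Determining how much data is needed to certify a given degree of balance is the main open problem.

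## References

Ben-Moshe, D., D'Haultfœuille, X., & Lewbel, A. (2017). Identification of additive and polynomial models of mismeasured regressors without instruments. *Journal of Econometrics, 200*.

Cui, Y., Pu, H., Shi, X., Miao, W., & Tchetgen Tchetgen, E. J. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association, 119*.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Garnett, J. B. (2007). *Bounded analytic functions* (rev. ed.). Springer.

Greenland, S. (1980). The effect of misclassification in the presence of covariates. *American Journal of Epidemiology, 112*.

Hu, Y., & Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica, 76*.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

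Küchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. *Statistical Papers, 36*.

Kuroki, M., & Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika, 101*.

Lewbel, A. (2007). Estimation of average treatment effects with misclassification. *Econometrica, 75*.

Lockwood, J. R., & McCaffrey, D. F. (2016). Matching and weighting with functions of error-prone covariates for causal inference. *Journal of the American Statistical Association, 111*.

Mandelbaum, A., & Rüschendorf, L. (1987). Complete and symmetrically complete families of distributions. *Annals of Statistics, 15*.

McCaffrey, D. F., Lockwood, J. R., & Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika, 100*.

Miao, W., Geng, Z., & Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika, 105*.

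Miles, C. H., Schwartz, J., & Tchetgen Tchetgen, E. J. (2018). A class of semiparametric tests of treatment effect robust to confounder measurement error. *Statistics in Medicine, 37*. arXiv:1610.05005.

Nguyen, T. Q., & Stuart, E. A. (2020). Propensity score analysis with latent covariates: Measurement error bias correction using the covariate's posterior mean, aka the inclusive factor score. *Journal of Educational and Behavioral Statistics, 45*. arXiv:1907.12709.

Rosenbaum, P. R., & Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika, 70*.

Stefanski, L. A., & Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika, 74*.

Vollmer, S., Pfister, N., & Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Wang, Z., & Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika, 90*.

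## Appendix

### Preliminaries

Put $o=e^g$ and $t=e^h$, and write $\nu_z(u)=\int u\,d\nu_z$. Under Condition P we argue conditionally on $R$, so that $o$ is a fixed function of $x$. By (A2) and (A3), this conditioning changes neither $K_a$ nor the null sets of $X$. By (A2),
$$\mathrm E[Af(W)\mid X,Z]=\frac{t\,o\,K_1f}{1+to},\qquad \mathrm E[(1-A)f(W)\mid X,Z]=\frac{K_0f}{1+to}.\tag{4}$$
Given $Z$ alone, these expectations are $t\,\nu_Z(oK_1f)$ and $\nu_Z(K_0f)$.

For real $\phi\in L^1(0,1)$, define the Cauchy and Hilbert transforms
$$\mathcal C[\phi](\zeta)=\int\frac{\phi(y)}{\zeta-y}\,dy,\qquad \mathcal H[\phi](x)=\text{p.v.}\!\int\frac{\phi(y)}{x-y}\,dy .$$
The first is analytic on the connected set $\mathbb C\setminus[0,1]$. We use three classical facts (Garnett, 2007, Chs. I and III).

- **(F1)** For almost every real $x$, $\mathcal C[\phi](x+i\epsilon)\to\mathcal H[\phi](x)-i\pi\phi(x)$ as $\epsilon\downarrow0$.
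- **(F2)** If $\phi_n\to\phi$ in $L^1$, then $\mathcal H[\phi_n]\to\mathcal H[\phi]$ in Lebesgue measure. This follows from Kolmogorov's weak-type inequality.
- **(F3)** A bounded harmonic function on the upper half-plane with vertical boundary limits zero almost everywhere is zero.

We also use an elementary fact.

- **(F4)** Let $D$ be an interval and let $\kappa(x,\cdot)$ be integrable on $D$. Suppose that for every interval $I\subset D$ with rational endpoints, $\int_I\kappa(x,y)/(x-y)\,dy=0$ for almost every $x\in D\setminus\bar I$. Then $\kappa=0$ almost everywhere on $D^2$.

To prove (F4), discard the countably many exceptional null sets and apply Lebesgue's differentiation theorem in $y$.

**Recoding under Condition U.** Since $g$ is one-to-one, we may replace $X$ by $\operatorname{expit}g(X)$. Then $X$ lies in an interval $D\subset(0,1)$ and $o(x)=x/(1-x)$. Let $p_m$ be the density of $X$ given $M=m$. By (A3), it is positive almost everywhere on $D$ for almost every $m$.

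For a function $u$, write $\tilde u(x)=(1-x)u(x)$. Almost surely $t\neq1$, and $\zeta=1/(1-t)$ lies in $\mathbb R\setminus[0,1]$. Since $1/(1+to(x))=(1-x)\zeta/(\zeta-x)$,
$$\nu_z(u)=\zeta\,\mathcal C[\tilde up_m](\zeta).\tag{5}$$
Also, $\nu_z(|u|)<\infty$ if and only if $\tilde up_m\in L^1$.

Given $M=m$, the variable $\zeta$ has no atoms. Any set of its values with probability one is therefore uncountable and has an accumulation point in $\mathbb R\setminus[0,1]$. Consequently, a polynomial identity among Cauchy transforms that holds for almost every $z$ holds, for almost every $m$, on all of $\mathbb C\setminus[0,1]$.

**Lemma 1.** *Assume (A3) and Condition U or P. Let all functions below be $\nu_z$-integrable for almost every $z$.*

1. *If $\nu_Z(w)=0$, then $w=0$.*
2. *Under Condition U, assume also that $Z$ is complete, or that $Z$ is boundedly complete and $\tilde u,\tilde u',\tilde v,\tilde v'$ are bounded. If*
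$$\nu_Z(u)\nu_Z(v')=\nu_Z(u')\nu_Z(v),\tag{6}$$
*then*
$$\psi(x,y):=u(x)v'(y)+v'(x)u(y)-u'(x)v(y)-v(x)u'(y)=0\quad\text{a.e.}$$

*Proof.* Under Condition P, part 1 follows by using the symmetric function $w(x)w(y)$. For part 2, the integral of $\psi$ under $\nu_z\otimes\nu_z$ is twice the difference of the two sides of (6).

Now assume Condition U. In part 1, (5) gives $\mathcal C[\tilde wp_m]\equiv0$, and (F1) gives $w=0$.

In part 2, (5) and (6) give, for all $m$ in a set $\mathcal M$ of probability one,
$$\mathcal C[\tilde up_m]\,\mathcal C[\tilde v'p_m]=\mathcal C[\tilde u'p_m]\,\mathcal C[\tilde vp_m]\quad\text{on }\mathbb C\setminus[0,1].$$
Take boundary values by (F1), compare imaginary parts, and divide by $-\pi p_m$. This yields $\mathcal Tp_m=0$ on $D$, where
$$\mathcal Tp=\tilde u\,\mathcal H[\tilde v'p]+\tilde v'\,\mathcal H[\tilde up]-\tilde u'\,\mathcal H[\tilde vp]-\tilde v\,\mathcal H[\tilde u'p].$$
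The operator $\mathcal T$ is linear and does not depend on $m$.

Let $\omega=1+|\tilde u|+|\tilde u'|+|\tilde v|+|\tilde v'|$. By (F2), $\mathcal T$ is continuous from $L^1(D,\omega\,dx)$ to convergence in measure on $D$. The span of $\{p_m:m\in\mathcal M\}$ is dense in that space. Otherwise the Hahn–Banach theorem would give a bounded $\phi\ne0$ with $\int\phi\,\omega\,p_m\,dx=0$ for all $m\in\mathcal M$, contradicting completeness. When $\omega$ is bounded, this contradicts bounded completeness.

Hence $\mathcal T=0$. Take $p=1_I/\omega$ and apply (F4) with
$$\kappa(x,y)=(1-x)(1-y)\psi(x,y)/\omega(y).$$
This gives $\psi=0$. ∎

**Lemma 2.** *If $\psi=0$ and $u,u'$ are linearly independent, then $v=cu$ and $v'=cu'$ for one constant $c$.*

*Proof.* Choose a finite measure, equivalent to the law of $X$, under which all four functions are square integrable. On its $L^2$ space choose continuous linear functionals $\ell,\ell'$ with $\ell(u)=\ell'(u')=1$ and $\ell(u')=\ell'(u)=0$.

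Applying $\ell$ to both arguments of $\psi$ gives $\ell(v')=0$. Applying $\ell'$ to both gives $\ell'(v)=0$. Applying $\ell$ to the second argument only now gives $v'=\ell(v)u'$. Applying $\ell'$ to the second argument only gives $v=\ell'(v')u=\ell(v)u$. ∎

### Proof of Theorem 2

Set
$$u=oK_1q_1,\qquad u'=oK_1r_1,\qquad v=K_0q_0,\qquad v'=K_0r_0 .$$
By (4), equations (1) and (2) read
$$\tau_1t\,\nu_Z(u)=\tau_0\nu_Z(v)>0,\qquad\tau_1t\,\nu_Z(u')=\tau_0\nu_Z(v').$$
These imply (6). Under Condition U we have $\tilde u=xK_1q_1$ and $\tilde v=(1-x)K_0q_0$, and similarly for $\tilde u'$ and $\tilde v'$. So these four functions are bounded when the $q_a$ and $r_a$ are.

If $\alpha K_1q_1+\alpha'K_1r_1=0$, then $\alpha+\alpha'\mu(Z)=0$, which forces $\alpha=\alpha'=0$. Since $o>0$, the functions $u$ and $u'$ are linearly independent. Under Condition P this holds at every value of $R$.

Lemmas 1 and 2 give $v=cu$ and $v'=cu'$. Substituting in (1) gives $\tau_1t=c\tau_0$. Hence $\tau_1tu=\tau_0v$ and $\tau_1tu'=\tau_0v'$. By (4), these are the two conclusions. ∎

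### Proof of Theorem 1

**Part 1.** Let $S$ be additive. Put $q_0=\operatorname{expit}g^*(S)$, $q_1=1-\operatorname{expit}g^*(S)$, $\tau_0=e^{h^*}$ and $\tau_1=1$. These define product weights $Q$ with bounded, positive $q_a$. Since $e(S,Z)q_1=\{1-e(S,Z)\}\tau_0q_0$, every bounded $f$ satisfies
$$\mathrm E[AQf(S)\mid Z]=\mathrm E[(1-A)Qf(S)\mid Z].\tag{7}$$

Let $\mathcal F$ be the indicators of a countable algebra generating the Borel sets of the range of $S$. It suffices to prove (7) with conditioning on $(X,Z)$, for all $f\in\mathcal F$. For then
$$\mathrm P(A=1\mid S,X,Z)\,q_1=\mathrm P(A=0\mid S,X,Z)\,\tau_0q_0,$$
so $\mathrm P(A=1\mid S,X,Z)=e(S,Z)$.

*Cases (a) and (c).* Some $f_0\in\mathcal F$ has a nonconstant weighted mean given $Z$. Otherwise, by (7), the $q_a$-weighted law of $S$ given $(Z,A=a)$ would be free of $Z$ for both $a$. Since $q_a>0$, so would the unweighted law, contradicting relevance.

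Theorem 2 gives the required identity for $f_0$, and for every bounded $f$ with nonconstant weighted mean. For any other $f$, apply it to $f+f_0$ and subtract.

*Case (b).* Put $u_f=oK_1(q_1f)$ and $v_f=K_0(q_0f)$, and write $u_1,v_1$ for the case $f\equiv1$. All $\tilde u_f$ and $\tilde v_f$ are bounded, and $\tilde u_1,\tilde v_1>0$ on $D$. By (5) and (7), for almost every $m$ and all $f\in\mathcal F$,
$$\mathcal C[\tilde v_fp_m]=c_m\,\mathcal C[\tilde u_fp_m],\qquad c_m:=\frac{\mathcal C[\tilde v_1p_m]}{\mathcal C[\tilde u_1p_m]},$$
on the upper half-plane. The numerator and denominator of $c_m$ have negative imaginary parts there. Since $X$ is not independent of $Z$, we can fix two such values $m,m'$ with $p_m\neq p_{m'}$.

By (F1), $c_m$ has a finite boundary value $a_m-ib_m$ almost everywhere on $D$. Comparing imaginary parts gives
$$\tilde v_f=\mathcal L_m\tilde u_f,\qquad \mathcal L_mw:=a_mw+\frac{b_m}{\pi p_m}\,\mathcal H[wp_m].\tag{8}$$
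The same holds for $m'$, so $\mathcal L_m$ and $\mathcal L_{m'}$ agree on the span of the $\tilde u_f$.

This span is dense in $L^1(D,(p_m+p_{m'})\,dx)$. Indeed, suppose a bounded $\chi$ annihilates it. Let $p^{(1)}$ be the density of $X$ among the exposed, and put
$$\phi(x)=x\,\chi(x)\,\{p_m(x)+p_{m'}(x)\}/p^{(1)}(x).$$
Then $\phi$ is integrable among the exposed, and $\mathrm E[\phi(X)q_1f(S)\mid A=1]=0$ for all $f\in\mathcal F$. Since $q_1$ is a positive function of $S$, assumption (b) gives $\phi=0$. Hence $\chi=0$.

By (F2), $\mathcal L_m=\mathcal L_{m'}$ on the whole space. Taking $w=1_I$ and applying (F4) gives
$$\frac{b_m(x)}{p_m(x)}\,p_m(y)=\frac{b_{m'}(x)}{p_{m'}(x)}\,p_{m'}(y)\quad\text{a.e.}$$
Two distinct probability densities are linearly independent, so $b_m=0$. Then (8) gives $a_m=\tilde v_1/\tilde u_1>0$.

The arguments of $\mathcal C[\tilde v_1p_m]$ and $\mathcal C[\tilde u_1p_m]$ are harmonic functions with values in $(-\pi,0)$. Their boundary values agree almost everywhere on $D$, because the boundary value of $c_m$ is positive there. Both equal $0$ to the right of $D$ and $-\pi$ to its left. By (F3) the two arguments coincide. Thus the analytic function $c_m$ is real-valued, and so equals a constant $c$.

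Now (8) gives $v_f=cu_f$ for all $f\in\mathcal F$, and (7) with $f\equiv1$ gives $t=c\tau_0$. By (4), equation (7) holds given $(X,Z)$.

**Parts 2 and 3.** Define a reference law $\mathrm P^*$ as follows. The variables $X$, $Z$ and $A$ are independent, $X$ and $Z$ keep their marginal laws, and $A$ is a fair coin. The items $W$ are drawn from their actual law given $(X,A)$.

By (A2) and (A3), $\mathrm P$ is equivalent to $\mathrm P^*$, with density equal to a function of $(X,Z)$ times $\mathrm P(A\mid X,Z)$. By Bayes' rule, the odds of exposure given $(S,X,Z)$ are $O(X,Z)\Lambda(S,X)$. Here $O$ is the odds given $(X,Z)$, and $\Lambda$ is the $\mathrm P^*$-odds given $(S,X)$. If $S$ is exact, then
$$O(X,Z)\,\Lambda(S,X)=\bar O(S,Z)\in(0,\infty),\tag{9}$$
where $\bar O=e/(1-e)$.

Under (L), equation (9) reads $o(X)\Lambda(S,X)=\bar O(S,Z)/t(Z)$. Under $\mathrm P^*$, $Z$ is independent of $(S,X)$. By Fubini's theorem there is a value $z_0$ for which the left side equals $\bar O(S,z_0)/t(z_0)$ almost surely. So $\bar O$ is $t(Z)$ times a function of $S$, which proves part 2.

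In part 3, the law of $(S,X,Z)$ among the unexposed is equivalent to the product of its three marginals. Fixing a suitable value $\sigma$ of $S$ in (9) gives $O(X,Z)=\bar O(\sigma,Z)/\Lambda(\sigma,X)$, which is (L). ∎

### Proof of Corollary 1

By Theorem 1, $\mathrm P(A=1\mid S,X,Z)=e(S,Z)$. Iterated expectation gives the two displayed identities. For bounded $\phi$, (A1) makes $\mathrm E[\phi(Y^{(a)})\mid X,Z,A,W]$ a function of $(X,Z)$. By exactness, its mean given $(S,Z,A)$ does not depend on $A$. ∎

### Proof of Corollary 2

(1) By (A1) and Theorem 2,
$$\begin{aligned}\mathrm E[(1-A)QY]&=\mathrm E\{\mathrm E[(1-A)Q\mid X,Z]\,\mathrm E[Y^{(0)}\mid X,Z]\}\\&=\mathrm E\{\mathrm E[A\mid X,Z]\,\mathrm E[Y^{(0)}\mid X,Z]\}=\mathrm E[AY^{(0)}].\end{aligned}$$

(2) Take $\tau_0=e^h$ and $\tau_1=q_1=1$. Then (4) gives (1) and (2). If $\mu$ were constant, we would have $\nu_Z(e^g(K_1s_1-\mu))=0$. Lemma 1(1) would then make $K_1s_1$ constant, contrary to assumption. ∎

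### Proof of the Proposition

(1) From any subsequence, extract a further one along which $(q_n,r_n)$ converges weakly to some $(q,r)$, in $L^2$ of the law of $W$ among the unexposed. Then $q\ge0$, $\mathrm E_0q=1$, and (3) holds.

By (A2) and (A3), the law of $(W,Z)$ among the unexposed has a positive density $\rho$ with respect to the product of its marginals. In particular, $\mathrm E[q\mid Z,A=0]>0$. With $\tau_0=\mathrm P(A=1\mid Z)/\mathrm E[(1-A)q\mid Z]$, the limit passes the balance check. Corollary 2 gives $\theta(q)=\mathrm E[Y^{(0)}\mid A=1]$.

It remains to show that $\theta(q_n)\to\theta(q)$. For fixed $N$, weak convergence gives, for almost every $z$,
$$\mathrm E[q_nY1\{\rho\le N\}\mid Z=z,A=0]\to\mathrm E[qY1\{\rho\le N\}\mid Z=z,A=0].$$
The omitted part has mean absolute value at most
$$\|Y\|_\infty\,(\mathrm E_0q_n^2)^{1/2}\,\mathrm P(\rho>N\mid A=0)^{1/2},$$
which tends to zero as $N\to\infty$, uniformly in $n$. So the numerator in $\theta(q_n)$ converges in probability, and likewise the denominator. The ratio is bounded by $\|Y\|_\infty$, and the laws of $Z$ in the two groups are equivalent. Bounded convergence finishes the argument.

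(2) Here (L) holds. Equation (3) is (6) with $u=o$, $u'=oK_1s_1$, $v=K_0q$ and $v'=K_0r$. By Lemmas 1 and 2 and the invertibility of $K_0$, its solutions are exactly the multiples of $(K_0^{-1}u,\,K_0^{-1}u')$.

Thus zero is a simple eigenvalue of $B'B$, and the corresponding eigenvector is locally a smooth function of the matrix. The functional $\theta$ is invariant to rescaling of $q$, and its denominators are nonzero at the solution. The estimator is therefore a smooth function of finitely many sample means, and the delta method applies. ∎

### Condition P in the normal example

Fix $R$. The factor $\mathrm P(A=0\mid x,R)\,\mathrm P(A=0\mid y,R)$ is positive and symmetric, so it can be absorbed into $\psi$. Two independent normal draws form a full exponential family with statistic $(x+y,\ xx'+yy')$. This statistic determines the unordered pair $\{x,y\}$, because
$$(x-y)(x-y)'=2(xx'+yy')-(x+y)(x+y)'.$$
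A symmetric $\psi$ is therefore a function of it. The associated Laplace transform is finite and zero on a set of natural parameters of positive Lebesgue measure. By analyticity it vanishes on an open set, and so $\psi=0$. ∎
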